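# Fixed-Rank Regularisation with Missing Data: A Bilinear Formulation without Spurious Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

Low rank models are usually fitted to incomplete data by local search over bilinear factors. The known proofs that such a search has no spurious local minima require uniformly sampled entries, in a number that grows quadratically with both the rank and the condition number. Overparameterised factorisations with a fixed-rank regulariser have been proposed for structured missing data. Their guarantees, however, rest on the restricted isometry property, which fails as soon as one entry is missing.

We add a bound on leverage scores to the variational form of the fixed-rank regulariser and obtain a differentiable bilinear objective with no spurious local minima. For an $m\times n$ matrix, $m\le n$, of rank $r$ and coherence $\mu$, it is enough that the observed entries *contain* a random set of size $O(\mu rn\log(2\mu r)\log n)$. The rest of the pattern is arbitrary, and the condition number plays no role.

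Under arbitrary noise, the error of every local minimiser is at most an absolute constant times the noise level. A short sequence of convex programs attains the same bound. For small noise, the least squares version returns exactly the best incoherent rank $r$ fit.

## 1 Introduction

Given the entries of a matrix $M\in\mathbb R^{m\times n}$ on a set $\Omega$, we are concerned with the problem

$$\min_{\operatorname{rank}(X)\le r}\ \sum_{(i,j)\in\Omega}(X_{ij}-M_{ij})^2. \tag{1}$$

In computer vision the pattern $\Omega$ is rarely uniform, the singular values of the sought matrix can differ by orders of magnitude, and the residual is not independent noise.

Motivated by such problems, Valtonen Örnhag, Olsson and Heyden [29] replaced the rank constraint by the regulariser

$$\mathcal R_r(X)=\max_Z\ \sum_{i>r}\sigma_i(Z)^2-\|X-Z\|^2 \tag{2}$$

of [21], and optimised over factors with more than $r$ columns. They showed by an example that the extra columns help to avoid false minima. They also proved that a low rank local minimiser which passes a singular value test is globally optimal, provided that the measurements have the restricted isometry property (RIP).

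This guarantee does not apply to (1). If the entry $(i,j)$ is missing, then $te_ie_j^T$ is invisible to the data term, so the RIP fails. Since $\mathcal R_r(te_ie_j^T)=0$ for all $t$, the regulariser does not control this direction either.

We show that the approach does succeed for missing data once the regulariser takes incoherence into account. Throughout, $m\le n$, $n\ge4$, and $X_0=U_0\Sigma V_0^T$ is the compact singular value decomposition of a rank $r$ matrix. The rows $\bar u_i$ of $U_0$ and $\bar v_j$ of $V_0$ satisfy

$$\|\bar u_i\|^2\le\nu/m,\qquad\|\bar v_j\|^2\le\nu/n. \tag{3}$$

Thus $\nu=\mu r\ge r$ in the usual notation. Nothing is assumed about $\Sigma$. We write $P=U_0U_0^T$, $Q=V_0V_0^T$, $P^\perp=I-P$ and $Q^\perp=I-Q$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $c$ denotes absolute constants.

## 2 Related Work

Ge *et al.* [13, 14] proved that factorised matrix completion, with a penalty on long rows, has no spurious local minima when each entry is observed independently with probability $p$. The best bound of this kind that we know of is due to Chen and Li [8], see also [9]. For positive semidefinite matrices it requires

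$$p\gtrsim\max\{\nu\kappa\log n,\ \nu^2\kappa^2\}/n,\qquad\kappa=\sigma_1(X_0)/\sigma_r(X_0).$$

Cheng and Ge [10] showed that revealing *additional* entries can create spurious local minima. Their remedy reweights the data in advance, and Kelner *et al.* [18] gave a fast iterative method that reweights adaptively. Both need a number of samples that is superlinear in the rank.

Under the RIP, stationary points of objectives containing (2) were studied in [6], and the effect of overparameterisation is known sharply for other objectives [25, 31]. McRae [24] weakens the RIP, but notes that matrix completion remains outside his framework.

Any method needs $p\gtrsim\nu\log n/m$ [5]. Nuclear norm minimisation succeeds within a factor $\log(2\nu)$ of this rate [11], and that factor has recently been removed [15, 30]. Specific non-convex algorithms now reach optimal or nearly optimal rates under uniform sampling [3, 32], but these results do not concern all local minima of an objective.

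For arbitrary noise, the error bound for the nuclear norm loses a factor $\sqrt m$ [4], and some dimension factor is inherent in its geometry [20]. For noise that is fixed before sampling, the algorithm in [17] loses a factor of about $r^{3/2}$.

Several ingredients below come from earlier work. The variational form of (2) is that of the spectral $k$-support norm [23]. Leverage scores were penalised in the local analysis of [19], and row-wise constraints on factors underlie the norms in [12]. Playing a growth condition against weak convexity is familiar from [22]. Random perturbations in surplus columns were used for semidefinite programs in [26], and counting entries one magnitude at a time follows [16].

The contributions of this paper are:

- A differentiable bilinear formulation of (1) without spurious local minima, at a sampling rate that is independent of $\kappa$ and within a factor $\log(2\nu)$ of optimal.
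- The same guarantee for every pattern that contains a random pattern or a suitable expander.
- A dimension-free error bound for arbitrary noise, valid at all local minima and attainable in polynomial time.

## 3 A Differentiable Regulariser for Missing Data

### 3.1 Bounding the Leverage Scores

The regulariser (2) can be written as

$$\mathcal R_r(X)=\min\{\|C\|^2:\ X=UC^T,\ UU^T\preceq I,\ \operatorname{tr}UU^T\le r\}-\|X\|^2, \tag{4}$$

where the number of columns is free [23]. The matrix $\Theta=UU^T$ is a relaxed projection onto the column space, so its diagonal entries are relaxed leverage scores. We bound them by one smooth constraint. Let $q=\lceil\log_2n\rceil$ and

$$\psi(\Theta)=\frac1m\sum_{i=1}^m\Big(\frac{m\Theta_{ii}}{2\nu}\Big)^q,\qquad\mathcal T_m=\{\Theta:\ 0\preceq\Theta\preceq I,\ \operatorname{tr}\Theta\le r,\ \psi(\Theta)\le1\}. \tag{5}$$

Define $\mathcal T_n$ in the same way. Then $P\in\mathcal T_m$ and $Q\in\mathcal T_n$. Since $n^{1/q}\le2$, the rows of any $U$, $V$ with $UU^T\in\mathcal T_m$ and $VV^T\in\mathcal T_n$ satisfy

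$$\|u_i\|^2\le4\nu/m,\qquad\|v_j\|^2\le4\nu/n. \tag{6}$$

Unlike a penalty on the rows of balanced factors, this constraint does not depend on the size of the singular values. This is what removes $\kappa$ from the analysis.

### 3.2 Bilinear Parameterisation

We use one factorisation $X_1=UC^T$ for the column space and another, $X_2=BV^T$, for the row space. Here $U,B\in\mathbb R^{m\times k}$ and $C,V\in\mathbb R^{n\times k}$. A point $(U,C,B,V)$ is *feasible* if $UU^T\in\mathcal T_m$ and $VV^T\in\mathcal T_n$. The feasible set is convex. The regulariser is the polynomial

$$\rho=\|C\|^2+\|B\|^2-2\langle UC^T,BV^T\rangle. \tag{7}$$

On the feasible set it is a sum of three non-negative terms,

$$\rho=\rho_1+\rho_2+\|X_1-X_2\|^2,\qquad\rho_1=\|C\|^2-\|X_1\|^2,\quad\rho_2=\|B\|^2-\|X_2\|^2. \tag{8}$$

Let $\mathcal M$ be the set of matrices whose column and row space projections lie in $\mathcal T_m$ and $\mathcal T_n$. Its members have rank at most $r$, and it contains every matrix of rank at most $r$ that satisfies (3) with $2\nu$ in place of $\nu$. For $k\ge r$, a pair $(X_1,X_2)$ has a feasible representation with $\rho=0$ exactly when $X_1=X_2\in\mathcal M$.

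We minimise, over the feasible set,

$$\mathcal F(U,C,B,V)=f_1(UC^T-M)+f_2(BV^T-M)+\lambda\rho. \tag{9}$$

### 3.3 Data Terms

The first choice is least squares, normalised by a parameter $p\in(0,1]$:

$$f_1(H)=f_2(H)=\frac1p\sum_{(i,j)\in\Omega}H_{ij}^2. \tag{10}$$

In this case set $L=1$, and let $\Delta\ge1$ be such that $\Omega$ has at most $\Delta pm$ entries in each column and at most $\Delta pn$ in each row.

For very uneven patterns $\Delta$ is large. We then use a smoothed maximum over each column or row,

$$f_1(H)=2m\sum_j\Big(\sum_{i:(i,j)\in\Omega}H_{ij}^{2q}\Big)^{1/q},\qquad f_2(H)=2n\sum_i\Big(\sum_{j:(i,j)\in\Omega}H_{ij}^{2q}\Big)^{1/q}. \tag{11}$$

In this case set $L=2q-1$ and $\Delta=16q^2$, whatever the pattern.

Each $f_l$ is a continuously differentiable squared seminorm, and

$$f_l(H+H')\le f_l(H)+\langle\nabla f_l(H),H'\rangle+Lf_l(H'). \tag{12}$$

For (11) this is the standard smoothness inequality for squared $\ell_{2q}$ norms, obtained by applying Hölder's inequality to the Hessian.

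## 4 Optimality Conditions

Our main result is the following.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\lambda=1/20000$, and let $\Omega_0$ contain each entry independently with probability*

$$p\ge c\,\frac{\nu\log(2\nu)\log n}{m}. \tag{13}$$

*With probability at least $1-2n^{-10}$, the following hold simultaneously for all $\Omega\supseteq\Omega_0$ and all $M$.*

*(a) With the data term (10) and $k\ge c(\Delta\nu+\log n)$, every local minimiser of (9) satisfies*

$$\|UC^T-X_0\|^2+\|BV^T-X_0\|^2\le\frac cp\sum_{(i,j)\in\Omega}(M-X_0)_{ij}^2.$$

*(b) With the data term (11) and $k\ge c\nu\log^2n$, every local minimiser of (9) satisfies*

$$\|UC^T-X_0\|^2+\|BV^T-X_0\|^2\le c\,mn\max_{(i,j)\in\Omega}(M-X_0)_{ij}^2.$$

*In particular, if $M=X_0$ on $\Omega$, then every local minimiser is global and has $UC^T=BV^T=X_0$.*

Both the additional entries and the noise may depend on $\Omega_0$. For $\Omega=\Omega_0$ one can take $\Delta=2$. If in addition $M$ is fixed in advance, then (a) and Markov's inequality bound the error by a constant times $\|M-X_0\|$, with probability $0.99$.

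The proof separates the optimisation from the sampling. Put $E_l=X_l-X_0$ and $\Gamma=2\langle E_1,E_2\rangle$. By (8),

$$\|E_1\|^2+\|E_2\|^2+\rho_1+\rho_2=\Gamma+\rho. \tag{14}$$

For a pattern $\Omega_0$, write $\|H\|_0^2=p^{-1}\sum_{(i,j)\in\Omega_0}H_{ij}^2$, and let $\langle\cdot,\cdot\rangle_0$ be the associated bilinear form.

**Definition 1.** The pattern $\Omega_0$ is *$K$-informative* if it has at most $2pm$ entries in each column and at most $2pn$ in each row, and if every feasible point, for every $k$, satisfies

$$\Gamma\le K\big(\|E_1\|_0^2+\|E_2\|_0^2\big)+\tfrac14\rho. \tag{15}$$

If $\Omega$ contains such a pattern, then $f_l\ge\|\cdot\|_0^2$ for both choices of data term.

**Theorem 2.** *Suppose that $\Omega$ contains a $K$-informative pattern, that $0<\lambda\le1/(8K)$, and that*

$$k\ge5r+180q+2250\,\Delta\nu/\lambda. \tag{16}$$

*Let $\varepsilon^2=f_1(M-X_0)+f_2(M-X_0)$. Then (9) has a global minimiser, and every local minimiser satisfies*

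$$\|E_1\|^2+\|E_2\|^2\le5\varepsilon^2/\lambda. \tag{17}$$

Overparameterisation enters through the next lemma. It uses the surplus columns to move $UU^T$ towards the true projection $P$ at a small cost.

**Lemma 1.** *Assume (16). Let $(U,C,B,V)$ be a local minimiser, and set $Z=X_2-\nabla f_1(X_1-M)/(2\lambda)$. Then $C=Z^TU$ and*

$$\|PZ\|^2-\|C\|^2\le\tfrac15\big(\|PZ-X_0\|^2+\|E_1\|^2+\rho_1\big). \tag{18}$$

*Proof.* Stationarity in $C$ gives $C=Z^TU$. With $\Theta=UU^T$ we therefore have

$$X_1=\Theta Z,\qquad\|C\|^2=\langle\Theta,ZZ^T\rangle,\qquad\rho_1=\langle\Theta-\Theta^2,ZZ^T\rangle.$$

Let $U'$ be feasible and close to $U$, and put $\Theta'=U'U'^T$. Compare $(U,C)$ with $(U',Z^TU')$, keeping $B$ and $V$ fixed. Local minimality and (12) give

$$\lambda\langle\Theta'-\Theta,ZZ^T\rangle\le Lf_1\big((\Theta'-\Theta)Z\big). \tag{19}$$

*Step 1: a random direction.* Let $\Pi$ be the spectral projection of $\Theta$ for the eigenvalues above $1/2$. Then $\Pi\preceq2\Theta$ and $\operatorname{rank}\Pi\le2r$. By (3) and (6), the rows of $A=(I-\Pi)U_0$ satisfy

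$$\|a_i\|^2\le(\|\bar u_i\|+\|\Pi e_i\|)^2\le15\nu/m.$$

Let $D=\nabla\psi(\Theta)$, which is diagonal. The subspace

$$\{g\in\mathbb R^k:\ \Pi Ug=0,\ A^TUg=0,\ A^TDUg=0\}$$

has dimension $k'\ge k-4r\ge r$. Let the columns of $G\in\mathbb R^{k\times r}$ be a uniformly random orthonormal system in this subspace, and put

$$S=UGA^T+AG^TU^T.$$

Then $\Pi S=0$, $\operatorname{tr}S=0$ and $\langle D,S\rangle=0$. For fixed vectors $x,y$ and an integer $h\ge1$, the moments of the uniform distribution on a sphere give

$$\big(\mathbb E\langle x,Gy\rangle^{2h}\big)^{1/h}\le(2h-1)\|x\|^2\|y\|^2/k'. \tag{20}$$

*Step 2: its cost.* Let $z_j$ be the columns of $Z$. Since $\Pi UG=0$,

$$(SZ)_{ij}=\langle u_i,GA^Tz_j\rangle+\langle U^T(I-\Pi)z_j,Ga_i\rangle.$$

Put $\zeta_j=\|A^Tz_j\|^2+\|U^T(I-\Pi)z_j\|^2$ and $\zeta=\sum_j\zeta_j$. By (20) and Minkowski's inequality,

$$\big(\mathbb E(SZ)_{ij}^{2h}\big)^{1/h}\le30(2h-1)\frac{\nu\zeta_j}{mk'}.$$

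For (10) take $h=1$. For (11) take $h=q$, and use Jensen's inequality and $m^{1/q}\le2$. In both cases $L\,\mathbb Ef_1(SZ)\le30\Delta\nu\zeta/k'$. By Markov's inequality and (16), with probability at least $2/3$,

$$Lf_1(SZ)\le\lambda\zeta/25. \tag{21}$$

Suppose next that $\psi(\Theta)=1$, and let $\theta_i=m\Theta_{ii}/(2\nu)$. The mean of $\theta_i^q$ is one, so the means of $\theta_i^{q-1}$ and $\theta_i^{q-2}$ are at most one. Since $mP_{ii}/(2\nu)\le1/2$, this gives $\langle D,P-\Theta\rangle\le-q/2$. Moreover $S_{ii}=2\langle u_i,Ga_i\rangle$, so by (20)

$$\mathbb E\,\tfrac12\nabla^2\psi(\Theta)[S,S]=\frac{q(q-1)}{2m}\sum_i\theta_i^{q-2}\,\mathbb E\Big(\frac{mS_{ii}}{2\nu}\Big)^2\le\frac{30q^2}{k'}\le\frac q6.$$

Hence, with probability at least $2/3$,

$$\langle D,P-\Theta\rangle+\tfrac12\nabla^2\psi(\Theta)[S,S]\le0. \tag{22}$$

Fix $G$ so that (21) holds, and so that (22) also holds if $\psi(\Theta)=1$.

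*Step 3: a feasible curve.* The range of $\Pi$ lies in that of $U$, so $\Pi=UJ$ for some $J$. The matrix $\dot U=(I-\Pi/2)PJ^T-U/2$ satisfies $U\dot U^T+\dot UU^T=P-AA^T-\Theta$. For $U_t=U+tAG^T+t^2\dot U$ we thus have

$$U_tU_t^T=\Theta+tS+t^2(P-\Theta)+O(|t|^3). \tag{23}$$

We check the three constraints in (5) for small $|t|$.

- The main part of (23) is a convex combination of $P$ and $\Theta+\frac{t}{1-t^2}S$. The latter matrix is at most $I$, because $S$ acts only on $\ker\Pi$, where $\Theta\preceq I/2$.
- The main part has trace at most $r$, because $\operatorname{tr}S=0$.
- If $\psi(\Theta)<1$, the last constraint stays inactive. Otherwise $\langle D,S\rangle=0$ and (22) give $\psi(U_tU_t^T)\le1+O(|t|^3)$.

All three constraints bound homogeneous functions of $U$. Multiplying $U_t$ by a factor $1-O(|t|^3)$ therefore makes it feasible, and it preserves (23).

Insert this curve in (19), add the inequalities for $t$ and $-t$, divide by $2t^2$ and let $t\to0$. Together with (21) this yields

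$$\|PZ\|^2-\|C\|^2=\langle P-\Theta,ZZ^T\rangle\le\zeta/25.$$

*Step 4: bounding $\zeta$.* Comparing eigenvalues shows that $\Theta(I-\Pi)\preceq2(\Theta-\Theta^2)$ and $(\Theta-\Pi)^2\preceq\Theta-\Theta^2$. Hence $\|U^T(I-\Pi)Z\|^2\le2\rho_1$ and $\|(\Theta-\Pi)Z\|^2\le\rho_1$. Furthermore $\|A^TZ\|=\|P(I-\Pi)Z\|$, and

$$P(I-\Pi)Z=(PZ-X_0)-PE_1+P(\Theta-\Pi)Z.$$

It follows that $\zeta\le5(\|PZ-X_0\|^2+\|E_1\|^2+\rho_1)$, which proves (18). □

*Proof of Theorem 2.* Let $\Phi=f_1(E_1)+f_2(E_2)$. By (14) and (15), every feasible point satisfies

$$\|E_1\|^2+\|E_2\|^2\le K\Phi+\tfrac54\rho. \tag{24}$$

On a sublevel set of $\mathcal F$, both $\Phi$ and $\rho$ are bounded. By (24) and (8), so are $B$ and $C$. Hence a global minimiser exists.

Now take a local minimiser. Let $Z_1$ be the matrix $Z$ of Lemma 1, and let $Z_2=X_1-\nabla f_2(X_2-M)/(2\lambda)$. Define

$$T=\|PZ_1-X_0\|^2+\|Z_2Q-X_0\|^2,\qquad\gamma=\|PZ_1\|^2-\|C\|^2+\|Z_2Q\|^2-\|B\|^2.$$

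Lemma 1, its transposed version and (14) give $\gamma\le\frac15(T+\Gamma+\rho)$. Using $\|C\|^2=\langle Z_1,X_1\rangle$ and $\|B\|^2=\langle Z_2,X_2\rangle$, we find

$$\begin{aligned}T-\gamma&=2\langle Z_1,E_1\rangle+2\langle Z_2,E_2\rangle-\|C\|^2-\|B\|^2+2\|X_0\|^2\\&=\Gamma-\rho-\frac1\lambda\sum_{l=1}^2\langle\nabla f_l(X_l-M),E_l\rangle.\end{aligned}$$

Since $T\ge0$, this and (15) imply

$$\frac1\lambda\sum_l\langle\nabla f_l(X_l-M),E_l\rangle\le\tfrac65\Gamma-\tfrac45\rho\le\tfrac65K\Phi-\tfrac12\rho.$$

On the other hand, convexity and the triangle inequality for $\sqrt{f_l}$ give

$$\langle\nabla f_l(X_l-M),E_l\rangle\ge f_l(X_l-M)-f_l(X_0-M)\ge\tfrac12f_l(E_l)-2f_l(M-X_0).$$

Combining the last two displays and using $\lambda K\le1/8$, we obtain $\frac15\Phi+\frac\lambda2\rho\le2\varepsilon^2$. The right side of (24) is at most $\frac5{2\lambda}\big(\frac15\Phi+\frac\lambda2\rho\big)$, and (17) follows. □

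## 5 Missing Data Patterns

It remains to verify (15). At a feasible point,

$$E_1=(E_1V_0)V_0^T+U(Q^\perp C)^T,\qquad E_2=U_0(E_2^TU_0)^T+(P^\perp B)V^T.$$

Let $x_i$, $y_j$, $y_j'$ and $x_i'$ be the rows of $E_1V_0$, $Q^\perp C$, $E_2^TU_0$ and $P^\perp B$, respectively. Then

$$(E_1)_{ij}=\langle x_i,\bar v_j\rangle+\langle u_i,y_j\rangle,\qquad(E_2)_{ij}=\langle\bar u_i,y_j'\rangle+\langle x_i',v_j\rangle. \tag{25}$$

Put

$$\alpha_i=\|x_i\|^2+\|x_i'\|^2,\qquad\beta_j=\|y_j\|^2+\|y_j'\|^2,\qquad\sigma^2=\sum_i\alpha_i+\sum_j\beta_j.$$

Since $\rho_1=\operatorname{tr}C(I-U^TU)C^T$ and $U^TU\preceq I$, we have $\|Q^\perp C\|^2\le\|E_1Q^\perp\|^2+\rho_1$. Similarly $\|P^\perp B\|^2\le\|P^\perp E_2\|^2+\rho_2$. Thus $\sigma^2\le\Gamma+\rho$ by (14). Consequently, (15) holds with $K=10K'/9$ as soon as

$$\Gamma\le K'\big(\|E_1\|_0^2+\|E_2\|_0^2\big)+\tfrac1{10}\sigma^2+\tfrac18\rho. \tag{26}$$

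We will also use the elementary inequality

$$2\langle x,y\rangle\le10\|x\|^2+\tfrac18\|x-y\|^2. \tag{27}$$

### 5.1 Deterministic Patterns

The hypotheses of the next theorem are of the type introduced in [2]. The tensor estimate in its proof is familiar from [8].

**Theorem 3.** *Let $\Omega_0$ satisfy the degree bounds of Definition 1, and let $W$ have entries $1/p-1$ on $\Omega_0$ and $-1$ elsewhere. Suppose that, for some $a\in(0,1]$,*

$$\sum_{i:(i,j)\in\Omega_0}\bar u_i\bar u_i^T\succeq apI\ \text{ for all }j,\qquad\sum_{j:(i,j)\in\Omega_0}\bar v_j\bar v_j^T\succeq apI\ \text{ for all }i,$$

*and that $\|W\|_{\rm op}\le a\sqrt{mn}/(1200\nu)$. Then $\Omega_0$ is $(12/a)$-informative.*

*Proof.* Let $N_1=E_1Q^\perp$, $N_2=P^\perp E_2$ and $\delta=a/300$. By (25),

$$\langle N_1,N_2\rangle_0-\langle N_1,N_2\rangle=\sum_{i,j}W_{ij}\langle u_i\otimes x_i',\,y_j\otimes v_j\rangle.$$

By (6), the modulus of this sum is at most

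$$\|W\|_{\rm op}\Big(\sum_i\|u_i\|^2\|x_i'\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\|v_j\|^2\Big)^{1/2}\le\tfrac12\delta\sigma^2.$$

The same estimate applies to the orthogonal pairs $(N_1,E_1Q)$ and $(PE_2,N_2)$. Put $\tau^2=\|E_1Q\|^2+\|PE_2\|^2$. The hypotheses on the rows and columns give $\|E_1Q\|_0^2+\|PE_2\|_0^2\ge a\tau^2$. Therefore

$$\|E_1\|_0^2+\|E_2\|_0^2\ge a\tau^2+\|N_1\|_0^2+\|N_2\|_0^2-2\delta\sigma^2,$$

while $2\langle N_1,N_2\rangle\le\|N_1\|_0^2+\|N_2\|_0^2+\delta\sigma^2$.

Split each $E_l$ into the orthogonal parts $E_lQ$, $PE_lQ^\perp$ and $P^\perp E_lQ^\perp$, and apply (27) to the first two. This gives

$$\Gamma\le10\tau^2+2\langle N_1,N_2\rangle+\tfrac18\rho\le\frac{10}a\big(\|E_1\|_0^2+\|E_2\|_0^2+3\delta\sigma^2\big)+\tfrac18\rho,$$

which is (26) with $K'=10/a$. □

For a random pattern with $p\ge c\nu\log n/m$, standard estimates give $a=1/2$ [28] and $\|W\|_{\rm op}\le c\sqrt{n/p}$ [1] with high probability. Theorem 3 then applies when $p\ge c\nu(\nu+\log n)/m$, which is the optimal order for $\nu\le\log n$. For larger $\nu$ this rate is quadratic in $\nu$, and a different argument is needed.

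### 5.2 Random Patterns

**Theorem 4.** *Under (13), the random pattern $\Omega_0$ is $2500$-informative with probability at least $1-2n^{-10}$.*

*Proof.* By Chernoff's bound, the degree conditions fail with probability at most $n^{-10}$. To prove (26), we splice $E_1$ and $E_2$ into one matrix whose level sets have short descriptions. We then take a union bound over all descriptions.

*Step 1: splicing.* Give row $i$ the *scale* $s_i=4\nu\alpha_i/n$, and column $j$ the scale $s_j'=4\nu\beta_j/m$. The sum of all scales is at most $4\nu\sigma^2/m$. Define

$$H_{ij}=\begin{cases}(E_1)_{ij},&s_j'\le s_i,\\(E_2)_{ij},&s_j'>s_i.\end{cases}$$

By (25), $H_{ij}$ is a sum of two terms. The first involves one of the fixed vectors $\bar u_i,\bar v_j$, and its square is at most the larger of the two scales. The second involves two variable vectors, and its square is at most the *smaller* scale.

*Step 2: encoding one level.* Let $\eta=2^l$ with $l\in\mathbb Z$, and let $\Lambda=80000\nu$. Call a row or column of scale $s$ *small* if $s\le\eta^2$, *large* if $s>\Lambda\eta^2$, and *active* otherwise. We construct a binary string $\omega_\eta$ from which $H_{ij}/\eta$ can be computed with error at most $2$, whenever neither $i$ nor $j$ is large. The decoder uses only the string, $U_0$, $V_0$ and $\nu$.

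The string first lists the indices that are not small, by decreasing scale, with rows before columns in ties. It marks the large ones, and it records $d=\lceil s/\eta^2\rceil$ in unary for each active one. If $i$ and $j$ are both small, the decoder outputs zero. Otherwise the list tells it which case defines $H_{ij}$. We describe the case $s_j'\le s_i$, in which row $i$ is active. The other case is symmetric.

For the first term we use perceptron updates [27]. Start with $\hat x=0$. As long as $|\langle x_i/\eta-\hat x,\bar v_j\rangle|>1$ for some $j$, add $\pm(n/\nu)\bar v_j$ to $\hat x$, with the sign of that inner product. Each update lowers $\|x_i/\eta-\hat x\|^2$ by at least $n/\nu$, so there are at most $d_i$ updates. We record their number, indices and signs. This determines $\langle x_i,\bar v_j\rangle/\eta$ with error at most $1$, for every $j$.

The second term may be replaced by zero if column $j$ is small. If column $j$ is active, then $d_j\le d_i$ and

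$$\frac{\langle u_i,y_j\rangle}\eta=\sqrt{d_j}\,\langle\tilde u_i,\tilde y_j\rangle,\qquad\tilde u_i=\sqrt{\frac m{4\nu}}\,u_i,\quad\tilde y_j=\sqrt{\frac{4\nu}{md_j}}\,\frac{y_j}\eta.$$

Both vectors have norm at most one. We make them unit vectors, without changing these inner products, by appending one extra coordinate for rows and another for columns. The vectors $v_j$ and $x_i'$ are treated likewise.

We now use sign sketches [7]. Let $g_1,g_2,\dots$ be independent standard Gaussian vectors, and let $b=\lceil15\ln n\rceil$. For each active index and each of its two unit vectors, record the signs of the inner products with $g_1,\dots,g_{bd}$. Two unit vectors at angle $\varphi$ receive different signs with probability $\varphi/\pi$.

By Hoeffding's inequality, the first $bd_j$ signs determine the angle between $\tilde u_i$ and $\tilde y_j$ to within $d_j^{-1/2}$, except with probability $2e^{-2b/\pi^2}\le2n^{-3}$. There are at most $n^2$ entries, so some choice of the Gaussian vectors works for all of them. We record the signs for that choice. The decoder only compares signs, so it does not need the Gaussian vectors. As the cosine is 1-Lipschitz, it obtains the second term with error at most $1$.

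A large index takes at most $c\log n$ bits, and an active one at most $c(s/\eta^2)\log n$ bits. An index is active at no more than $1+\log_4\Lambda$ levels. The sum of $\eta^2$ over the levels at which it is large is at most $4s/(3\Lambda)$. Hence

$$\sum_\eta\eta^2|\omega_\eta|\le c\,\frac{\nu\log(2\nu)\log n}m\,\sigma^2. \tag{28}$$

*Step 3: a union bound.* For a string $\omega$ in this format, let $\mathcal S(\omega)$ be the set of entries outside the large rows and columns whose decoded value has modulus at least $3$. This family of sets does not depend on $\eta$, $k$ or $\Omega_0$. The empty string gives the empty set, and every other string has length at least $\log_2n$.

For a fixed set $\mathcal S$ we have $\mathbb Ee^{-|\mathcal S\cap\Omega_0|}\le e^{-p|\mathcal S|/2}$. Therefore

$$|\mathcal S(\omega)|\le\frac2p\big(|\mathcal S(\omega)\cap\Omega_0|+10|\omega|\big) \tag{29}$$

fails with probability at most $e^{-10|\omega|}$. Since $\sum_{h\ge\log_2n}2^he^{-10h}\le n^{-10}$, we may assume that (29) holds for all strings.

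*Step 4: summing the levels.* Every entry in $\mathcal S(\omega_\eta)$ has $|H_{ij}|\ge\eta$. Every entry with $|H_{ij}|\ge5\eta$ lies in $\mathcal S(\omega_\eta)$ or in a large row or column. For $x\ge0$, the sum of $\eta^2$ over dyadic $\eta\le x$ lies between $x^2/3$ and $4x^2/3$. Thus

$$\begin{aligned}\frac{\|H\|^2}{75}&\le\sum_\eta\eta^2|\mathcal S(\omega_\eta)|+\frac4{3\Lambda}\Big(n\sum_is_i+m\sum_js_j'\Big)\\&\le\frac83\|H\|_0^2+\frac{20}p\sum_\eta\eta^2|\omega_\eta|+\frac{16\nu}{3\Lambda}\sigma^2.\end{aligned}$$

By (28) and the choice of $\Lambda$, a sufficiently large constant in (13) gives

$$\|H\|^2\le200\|H\|_0^2+\sigma^2/100.$$

Applying (27) to each entry gives $\Gamma\le10\|H\|^2+\rho/8$. Also $\|H\|_0^2\le\|E_1\|_0^2+\|E_2\|_0^2$. This proves (26) with $K'=2000$, for all feasible points simultaneously. □

*Proof of Theorem 1.* Combine Theorems 2 and 4. For part (b), note that $\Delta=16q^2$ and $\varepsilon^2\le8mn\max_{(i,j)\in\Omega}(M-X_0)_{ij}^2$. □

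## 6 Implementation

Theorem 2 does not bound the running time of a local search. The same accuracy can, however, be reached in polynomial time.

Let $\mathcal R(X)$ be the least value of $\rho$ over feasible points with $X_1=X_2=X$ and any number of columns. By Schur complements, $\mathcal R(X)+2\|X\|^2$ is the minimum of $\operatorname{tr}Y_1+\operatorname{tr}Y_2$ subject to

$$\begin{bmatrix}\Theta_1&X\\X^T&Y_1\end{bmatrix}\succeq0,\qquad\begin{bmatrix}Y_2&X\\X^T&\Theta_2\end{bmatrix}\succeq0,\qquad\Theta_1\in\mathcal T_m,\quad\Theta_2\in\mathcal T_n.$$

Put $\mathcal N(X)=f_1(X-M)+f_2(X-M)+\lambda\mathcal R(X)$. Starting from $X^{(0)}=0$, let $X^{(t+1)}$ minimise

$$\mathcal N(X)+2\lambda\|X-X^{(t)}\|^2 \tag{30}$$

up to an additive error $\xi$. The second term cancels the concave part of $\lambda\mathcal R$, so (30) is a convex program of polynomial size.

**Theorem 5.** *If $\Omega$ contains a $K$-informative pattern and $0<\lambda\le1/(8K)$, then*

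$$\|X^{(t)}-X_0\|^2\le4^{-t}\|X_0\|^2+\frac{2\varepsilon^2+\xi}{6\lambda}.$$

*Proof.* Apply (15) with $E_1=E_2=E=X-X_0$ and multiply by $4\lambda$. This gives

$$8\lambda\|E\|^2\le\tfrac12\big(f_1(E)+f_2(E)\big)+\lambda\mathcal R(X)\le\mathcal N(X)+\varepsilon^2.$$

Since $\mathcal N(X_0)=\varepsilon^2$, comparison with $X_0$ in (30) gives

$$\mathcal N(X^{(t+1)})\le\varepsilon^2+2\lambda\|X^{(t)}-X_0\|^2+\xi.$$

Hence $\|X^{(t+1)}-X_0\|^2\le\frac14\|X^{(t)}-X_0\|^2+(2\varepsilon^2+\xi)/(8\lambda)$, and the claim follows by induction. □

## 7 Is There a Shrinking Bias?

The reason for preferring (2) to the nuclear norm is that it leaves the leading singular values unpenalised. The new regulariser keeps this property.

**Theorem 6.** *Assume the hypotheses of Theorem 2, with the data term (10). There is an $\varepsilon_0>0$, depending on the instance, such that the following holds for $\varepsilon\le\varepsilon_0$. The objective of (1) has a unique minimiser $\hat X$ over $\mathcal M$. This matrix is a local minimiser of (1), and every local minimiser of (9) has $X_1=X_2=\hat X$ and $\rho=0$.*

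*Proof.* Let $\varepsilon\to0$. By (17), the matrices $X_1$, $X_2$ and $Z_1$ tend to $X_0$, uniformly over all local minimisers. Since $\Theta Z_1=X_1$ and $\operatorname{tr}\Theta\le r$, it follows that $\Theta=UU^T\to P$. In particular, the constraint $\psi\le1$ is inactive for small $\varepsilon$.

The right side of (19) is of second order, so no feasible curve increases $\langle\Theta,Z_1Z_1^T\rangle$ to first order. Rotating $U$ from the left shows that $\Theta$ commutes with $Z_1Z_1^T$. In a common eigenbasis, the $r$ eigenvalues of $\Theta$ near one are paired with the $r$ leading eigenvalues of $Z_1Z_1^T$. These are bounded away from zero, while the remaining eigenvalues of $Z_1Z_1^T$ tend to zero.

Suppose that one of these $r$ eigenvalues of $\Theta$ were below one. We could raise it, while lowering a positive trailing eigenvalue by the same amount if there is one. This would be a feasible first order increase. Hence $\Theta$ is a projection of rank $r$. It follows that $\rho_1=0$ and that $Z_1-X_1$ is normal to the manifold of rank $r$ matrices at $X_1$. The same argument applies to $X_2$.

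Consequently $(X_1,X_2)$ is a critical point, among pairs of rank $r$ matrices, of

$$g(X_1,X_2)=f_1(X_1-M)+f_1(X_2-M)+\lambda\|X_1-X_2\|^2.$$

Matrices of rank $r$ near $X_0$ belong to $\mathcal M$, so (15) gives $\|X-X_0\|^2\le Kf_1(X-X_0)$ for them. For $M=X_0$, the point $(X_0,X_0)$ is therefore a non-degenerate minimum of $g$.

By the implicit function theorem, for small $\varepsilon$ the function $g$ has exactly one critical point in a fixed neighbourhood of $(X_0,X_0)$, and that point is a local minimum. By symmetry it has the form $(\hat X,\hat X)$, so $\hat X$ is a local minimiser of (1).

Thus all local minimisers of (9), including the global ones, have $X_1=X_2=\hat X$ and $\rho=0$. Every $X\in\mathcal M$ gives a feasible point with value $2f_1(X-M)$. Hence $\hat X$ is the unique best fit in $\mathcal M$. □

## 8 Conclusions

With a bound on leverage scores, overparameterised fixed-rank regularisation has no spurious local minima in the presence of missing data. The guarantee needs a nearly optimal number of entries and is independent of the condition number. It survives any additional observations, and it amplifies arbitrary noise only by a constant.

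The results have limits. The pattern must contain an informative subpattern, and our criteria do not cover a narrow band on its own. The method needs an upper bound on $\nu$. The absolute constants are large, and we report no experiments. Whether the factor $\log(2\nu)$ in (13) can be removed for all $\nu$ remains open.
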